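# EF1 and Nash Social Welfare with Small Items: A Short Proof and Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents who share one additive valuation over a set of indivisible goods. Yang, Chen, Kuan, Wu, Lin, and Chen proved that if no good is worth more than $\varepsilon$ times the average share, then each allocation that is envy-free up to one good (EF1) attains at least a $\max\{e^{-1/e},\rho_n(\varepsilon)\}$ fraction of the optimal Nash social welfare, for an explicit function $\rho_n$. We give a short, self-contained proof. After a change of variables, the bound $\rho_n(\varepsilon)$ says only that a concave function on a cube is smallest at a corner. The bound $e^{-1/e}$, previously imported from a theorem of Barman, Krishnamurthy, and Vaish, then takes one line. We also show that the ratio $\rho_n(\varepsilon)$ is attained for all $n\ge2$ and $\varepsilon\in(0,1]$.

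**Keywords:** Fair division · EF1 · Nash social welfare · Small items

## 1 Introduction

When indivisible goods are divided among several agents, some envy may be unavoidable. A standard compromise is *envy-freeness up to one good* (EF1), which tolerates envy that disappears once a single good is deleted from the envied bundle [8]. The quality of an allocation is often measured by its *Nash social welfare* (NSW), the geometric mean of the values that the agents receive.

The two notions are closely linked when the agents have identical additive valuations. Barman, Krishnamurthy, and Vaish [1] proved that any EF1 allocation then has at least $e^{-1/e}$ times the optimal NSW. Yang et al. [10, Theorem 4] improved this guarantee when each good is worth at most an $\varepsilon$-fraction of the average share. Their ratio is $\max\{e^{-1/e},\rho_n(\varepsilon)\}$, where $\rho_n(\varepsilon)=1-O(\varepsilon^2)$ is defined in (1) below. The purpose of this paper is to prove their theorem more simply.

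### 1.1 Our Contributions

First, we prove the small-item guarantee with the same hypotheses and the same ratio. The bundle values of an EF1 allocation have a fixed sum and a bounded spread, and these constraints couple the coordinates. We work instead with each agent's surplus over the poorest agent. The surplus vector lies in a cube, the logarithm of NSW is concave on that cube, and the terms defining $\rho_n(\varepsilon)$ are read off at its corners.

Second, we observe that $\rho_n(\varepsilon)\ge e^{-1/e}$ throughout the range of the theorem. The result of [1] is therefore not needed. Table 1 compares the two proofs.

| Task | Proof in [10] | This work |
|---|---|---|
| Reduce to two distinct bundle values | Take a minimizer by compactness, perturb pairs of intermediate coordinates, and remove the last one by concavity | One use of concavity on a cube |
| Replace the actual spread by its upper bound | Differentiate the extremal product with respect to the spread | Not needed |
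| Obtain $e^{-1/e}$ | Invoke the theorem of [1] | $q^q\ge e^{-1/e}$ |

*Table 1. The steps in which the proofs differ. Both use EF1 to bound the spread and the AM–GM inequality to bound the optimum.*

Finally, we realize the worst corner by a finite instance, which shows that the guarantee cannot be improved.

### 1.2 Related Work

*EF1 under identical additive valuations.* The proof in [1] compares an EF1 allocation with an optimal partially fractional allocation. Feng, Hu, and Li [6, Section 5] simplified it by making part of each bundle divisible and describing the resulting optimum by water-filling. They also measure each bundle by its surplus over the poorest one. Both arguments allow goods of any size and establish the constant $e^{-1/e}$, rather than the ratio $\rho_n(\varepsilon)$. Feng and Li [7] use this constant in their approximation algorithm for weighted NSW.

*Small items and large markets.* Chaudhury et al. [4] showed that their NSW algorithm is nearly optimal when goods are small relative to the average share. Caragiannis, Gravin, and Huang [2] obtained improved welfare guarantees in large markets for partial allocations that are envy-free up to any good. Those results concern the outputs of particular algorithms, whereas the theorem of [10] covers all EF1 allocations.

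*Projections of the cube.* The geometry behind our change of variables is classical. The zero-sum vectors of spread at most one form the Voronoi cell of the root lattice $A_{n-1}$, which is the projection of a unit cube along its main diagonal; see [5] and [9, Theorem 1]. Our proof does not rely on this fact.

*Positioning of this paper.* The guarantee itself is due to Yang et al. [10], and theirs is the only earlier proof of it that we know. We keep their spread bound and their comparison with the average share. Their treatment of the last intermediate coordinate can be read as concavity along one edge of a cube. What we add is that using the whole cube makes the rest of their extremal analysis unnecessary, that the baseline theorem can be dropped, and that the ratio is exact.

## 2 Preliminaries and Problem Specification

There are $n\ge2$ agents and a finite set $M$ of goods. All agents have the same additive valuation $v:2^M\to\mathbb R_{\ge0}$. An *allocation* $A=(A_1,\dots,A_n)$ partitions $M$ into possibly empty bundles, and
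$$\operatorname{NSW}(A)=\Big(\prod_{i=1}^n v(A_i)\Big)^{1/n}.$$
We write $A^*$ for an allocation of maximum NSW and $\mu=v(M)/n$ for the average share. We assume $\mu>0$, since otherwise all allocations have welfare zero. For $z\in\mathbb R^n$, we write $\bar z=\frac1n\sum_i z_i$.

**Definition 1 (EF1).** An allocation $A$ is EF1 if, for any agent $i$ and any nonempty bundle $A_j$, some $g\in A_j$ satisfies $v(A_j)-v(g)\le v(A_i)$.

**Definition 2 (Small-item condition [10]).** Let $\varepsilon\in[0,1]$. The $\varepsilon$-small-item condition requires $v(g)\le\varepsilon\mu$ for all $g\in M$.

The ratio introduced in [10] is
$$
\rho_n(\varepsilon)=\min_{1\le k\le n-1}G_k,
\qquad
G_k=\Big(1-\frac{k\varepsilon}{n}\Big)^{(n-k)/n}\Big(1+\frac{(n-k)\varepsilon}{n}\Big)^{k/n}.
\tag{1}
$$
Each $G_k$ is the geometric mean of $n$ positive numbers with average $1$, and the bundle values of $A^*$ have average $\mu$. The AM–GM inequality therefore gives
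$$
\rho_n(\varepsilon)\le1
\qquad\text{and}\qquad
\operatorname{NSW}(A^*)\le\mu.
\tag{2}
$$

*Remark.* An optimal allocation of positive welfare is itself EF1 [3]. The question is thus how far the *worst* EF1 allocation can fall below the optimum.

## 3 Theoretical Results: Guarantee and Tightness

### 3.1 The Small-Item Guarantee

**Theorem 1 (NSW guarantee under small items; Yang et al. [10]).** *Suppose that an instance with identical additive valuations meets the $\varepsilon$-small-item condition for some $\varepsilon\in[0,1]$. If $A$ is EF1, then*
$$
\frac{\operatorname{NSW}(A)}{\operatorname{NSW}(A^*)}\ \ge\ \max\{e^{-1/e},\rho_n(\varepsilon)\}.
$$

*Proof.* Scale $v$ so that $\mu=1$. By (2), it suffices to show that $\operatorname{NSW}(A)\ge\rho_n(\varepsilon)\ge e^{-1/e}$.

Let $s_i=v(A_i)-\min_j v(A_j)$. By EF1, no bundle exceeds the poorest one by more than the value of a single good, so $s\in[0,\varepsilon]^n$. The bundle values have average $1$, so $v(A_i)=1+s_i-\bar s$. Hence $\ln\operatorname{NSW}(A)=f(s)$, where
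$$
f(z)=\frac1n\sum_{i=1}^n\ln(1+z_i-\bar z),\qquad z\in[0,\varepsilon]^n.
$$
Each expression $1+z_i-\bar z$ is affine in $z$ and is at least $1-\frac{n-1}{n}\varepsilon>0$ on the cube. Thus $f$ is well defined and concave. Since $s$ is a convex combination of the corners, $f(s)\ge f(z)$ for some corner $z\in\{0,\varepsilon\}^n$.

Let $k$ be the number of coordinates of $z$ equal to $\varepsilon$, so that $\bar z=k\varepsilon/n$. Then $e^{f(z)}=G_k$ if $1\le k\le n-1$, and $e^{f(z)}=1$ if $k\in\{0,n\}$. By (1) and (2), in both cases
$$\operatorname{NSW}(A)\ge e^{f(z)}\ge\rho_n(\varepsilon).$$

Finally, take any $1\le k\le n-1$ and put $q=1-k/n$. Since $0\le\varepsilon\le1$, the first factor of $G_k$ is at least $q^q$ and the second is at least $1$. Hence $G_k\ge q^q\ge e^{-1/e}$, where the last step is the inequality $\ln t\le t/e$ at $t=1/q$. ∎

### 3.2 Tightness

Passing to the whole cube loses nothing, because its worst corner comes from an actual instance.

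**Proposition 1 (The ratio is attained).** *For every $n\ge2$ and $\varepsilon\in(0,1]$, there is an instance meeting the $\varepsilon$-small-item condition that has an EF1 allocation $A$ with $\operatorname{NSW}(A)/\operatorname{NSW}(A^*)=\rho_n(\varepsilon)$.*

*Proof.* Choose $k$ attaining the minimum in (1), and put $a=1-k\varepsilon/n>0$. Partition a segment of length $na=n-k\varepsilon$ in two ways:

1. into $n$ intervals of length $a$;
2. into $k$ intervals of length $1-\varepsilon$ (empty if $\varepsilon=1$), followed by $n-k$ intervals of length $1$.

Cut the segment at the endpoints of both partitions, and at finitely many further points so that no piece is longer than $\varepsilon$. Make each piece a good whose value is its length, and add $k$ extra goods of value $\varepsilon$. The total value is $n$, so $\mu=1$ and the small-item condition holds.

Each partition defines an allocation: agent $i$ receives the pieces of the $i$th interval, and agents $1,\dots,k$ also receive one extra good each.

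Let $A$ be the allocation from the first partition. Every bundle is worth at least $a$, and is worth at most $a$ after a suitable good is deleted. So $A$ is EF1. It has $k$ bundles of value $a+\varepsilon$ and $n-k$ of value $a$, whence $\operatorname{NSW}(A)=G_k=\rho_n(\varepsilon)$.

The allocation from the second partition gives every agent value $1$, so $\operatorname{NSW}(A^*)=1$ by (2). ∎

## 4 Conclusion

The small-item guarantee of Yang et al. follows from the AM–GM inequality and one application of concavity on a cube. The maximum in their bound always equals $\rho_n(\varepsilon)$, and this is the exact worst-case ratio of an EF1 allocation for every $n\ge2$ and $\varepsilon\in(0,1]$.

A natural next step is to seek an equally direct account of the exact ratio when goods may exceed the average share. In that range, $\mu$ is no longer an adequate estimate of the optimum.
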